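# Finite termination in minimizing quadratic functions with separable quadratic constraints

Claude

*Autonomous unpublished manuscript*

Active set methods minimize a strictly convex quadratic function over a product of polygons in finitely many steps. This article determines when the same is possible over a product of discs, the feasible set of 3D contact problems with given isotropic friction. We admit arithmetic operations, radicals, exponentials, logarithms, roots of polynomials of degree at most $D$, and arbitrary branching. After the free unknowns are eliminated, the active constraints split into clusters of coupled ones. For every positive definite Hessian, a cluster of $k\ge2$ discs has the full symmetric Galois group of a degree $d$ with $3\cdot2^{k-1}\le d\le4^k$. For almost every right-hand side, the exact solution can be reached if and only if $D\ge d$ for every such cluster. Among closed convex semialgebraic plane constraints, only polygons allow a subexponential $D$ for all Hessians. The impossibility extends, on an open set of loads, to coupled contacts with a small Coulomb friction coefficient.

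*Keywords:* Quadratic function; Separable quadratic constraints; Active set; Finite termination; Galois group; Contact problem

*2020 Mathematics Subject Classification:* 90C25, 65K05, 12F10, 74M10

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

in which $A\in\mathbb R^{2m\times2m}$ is symmetric positive definite, $x$ consists of $m$ pairs $\boldsymbol x_i\in\mathbb R^2$, and $\Omega$ is given by

$$\|\boldsymbol x_i\|\le g_i,\qquad i=1,\dots,m, \tag{2}$$

with radii $g_i>0$. In 3D contact problems, $\boldsymbol x_i$ is the friction force at the $i$th contact node [1,2].

If the discs are replaced by polygons, as in [2], then (1) becomes a quadratic programming problem. Active set methods in the tradition of Polyak [3,4] solve such problems exactly in finitely many steps. Kučera [1,5] treats the discs directly and proves convergence. He remarks that finite termination is not to be expected, because positions on the circles have to be found along with the active indices.

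This leaves open whether the loss is caused by the method or by the problem. A single disc leads to a quartic equation. A single ball of any dimension leads to an eigenvalue problem [6], and two quadratic constraints lead to a two-parameter eigenvalue problem [7]. Using an eigenvalue solver on the faces, Rontsis, Goulart and Nakatsukasa [8] obtain finite termination for one norm constraint combined with linear ones. One might hope for a similar method for (2), at least when the Hessian is sparse, isotropic or well conditioned.

We settle the question for every Hessian. The main result (Theorem 5.3) gives, for almost every $b$, the exact degree of the polynomial equations that a finite algorithm must be able to solve. Two coupled active discs are already beyond radicals and elementary functions. With $m$ coupled active discs, eigenvalue problems of exponential size are necessary, and even an exact solver for all problems with at most $m/2$ discs does not suffice. The same obstruction occurs for any curved algebraic boundary (Corollary 5.6).

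Galois theory was brought into optimization by Bajaj [9], who exhibited unsolvable instances of geometric problems. Computation with roots of bounded degree is studied in [10]. The algebraic degree of polynomial programs with generic data is given in [11], and the variety of critical points used below is the Euclidean distance correspondence of [12]. Galois groups of sparse polynomial systems with generic coefficients are treated in [13]. These results on degrees and groups do not decide our question, because a discretization prescribes $A$ and only $b$ is free.

Our proof follows the scheme of Harris [14]: a doubly transitive group containing a transposition is symmetric. The new point is that both properties follow from the connectedness of $A$ alone. The treatment of exponentials and logarithms goes back to Liouville and Ritt; see [15].

Section 2 defines the admissible algorithms and reduces (1) to a problem on a product of curves. Its Galois group is determined in section 3 and its degree is estimated in section 4. Section 5 draws the consequences for finite termination. Section 6 treats two examples, including Coulomb friction.

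## 2. Notations and preliminaries

The pairs of a vector $x$ are written $\boldsymbol x_i$, and the $2\times2$ blocks of $A$ are written $A_{ij}$. We call $A$ *connected* if the graph with edges $\{i,j\}$, $i\ne j$, $A_{ij}\ne0$, is connected. The gradient is $r=Ax-b$. Transposition never includes complex conjugation. A *general* point is one outside a proper algebraic subset. The symmetric and alternating groups are $\operatorname{Sym}(d)$ and $\operatorname{Alt}(d)$.

We shall allow $\Omega=\Omega_1\times\dots\times\Omega_m$ with arbitrary non-empty closed convex semialgebraic sets $\Omega_i\subset\mathbb R^2$. Half-lines are included, and with them simple bounds. Each $\Omega_i$ is a finite disjoint union of *cells* of two kinds [16]:

- a *flat cell* is a relatively open subset of a point, a line or the plane;
- a *curved cell* is an open boundary arc with non-zero curvature, consisting of smooth points of an irreducible algebraic curve.

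If no curved cell is needed, we call $\Omega_i$ a *polygon*; it may be unbounded or degenerate. The solution to (1) is denoted by $\bar x=\bar x(b)$. It is a continuous semialgebraic function of $b$.

**Admissible algorithms.** Fix a countable field $\mathbb K\subset\mathbb R$ that contains the entries of $A$, the coefficients describing the cells and any constants used by the algorithm. For $D\ge1$, let $\mathbb K_D(b)$ be the smallest subfield of $\mathbb C$ that contains $\mathbb K$ and the entries of $b$ and is closed under

- the exponential and all branches of the logarithm,
- taking roots of non-zero polynomials of degree at most $D$.

We call $\bar x(b)$ *$D$-computable* if its entries belong to $\mathbb K_D(b)$.

This field is closed under radicals of all orders, trigonometric functions and their inverses, linear systems of any size, and eigenvalue problems of order at most $D$. An algorithm composed of these operations can reach $\bar x(b)$ in finitely many steps only if $\bar x(b)$ is $D$-computable. Its tests and its rules for changing the active set play no role. For instance, Algorithm 5.1 of [1] is covered with $D=1$.

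**Critical points.** Let $X_1,\dots,X_m\subset\mathbb C^2$ be irreducible algebraic curves, none of which is a line. Let $S_i$ be the normalization of $X_i$. It is a smooth irreducible affine curve with a finite, generically one-to-one map $\boldsymbol x_i\colon S_i\to X_i$.

The tangent direction extends to all points $s_i\in S_i$ and defines a line $T_i(s_i)\subset\mathbb C^2$ through the origin. Let $N_i(s_i)$ be its annihilator. As $X_i$ is not a line, $T_i$ takes each value only finitely many times. Put $S=S_1\times\dots\times S_m$ and

$$\mathcal E=\{(s,b)\in S\times\mathbb C^{2m}\colon\ (Ax(s)-b)_i\in N_i(s_i),\ i=1,\dots,m\}. \tag{3}$$

This is an affine bundle over $S$, hence a smooth irreducible variety of dimension $2m$. Let $\pi(s,b)=b$. The points of $\pi^{-1}(b)$ are the *critical points* for $b$. A critical point is *non-degenerate* if $\pi$ is a local isomorphism there.

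Call $s$ *regular* if each $\boldsymbol x_i(s_i)$ is a smooth point of $X_i$ and the derivatives $\boldsymbol x_i',\boldsymbol x_i''$ in a local coordinate are linearly independent. A general $s$ is regular. At a regular $s$, condition (3) says that $F_b(s)=f(x(s))$ is stationary. The Hessian of $F_b$ is

$$B+\operatorname{diag}(\nu),\qquad B_{ij}=\boldsymbol x_i'^\top A_{ij}\boldsymbol x_j',\qquad \nu_i=\boldsymbol r_i^\top\boldsymbol x_i'', \tag{4}$$

and $(s,\nu)$ are local coordinates on $\mathcal E$. The kernel of $d\pi$ is the kernel of (4).

As (4) is non-singular for general $\nu$, the map $\pi$ is a finite covering outside an algebraic hypersurface $\Delta\subset\mathbb C^{2m}$. Its number of sheets is the *degree* $d(A)$. Non-degenerate critical points persist under perturbations of $b$, so no $b$ has more than $d(A)$ of them.

The monodromy group of this covering is denoted by $G(A)$. It coincides with the Galois group of the normal closure of $\mathbb C(\mathcal E)$ over $\mathbb C(b)$ [14]. The Galois group of any algebraic function of $b$ is understood in the same way.

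**Clusters.** For a given $b$, let $\mathcal A$ be the set of indices for which $\bar{\boldsymbol x}_i$ lies in a curved cell. For the constraints (2), this is the active set. Write $x=(y,z)$, where $y$ collects the pairs with indices in $\mathcal A$. Minimizing $f$ with respect to $z$ over the affine hulls of the flat cells containing the other pairs gives

$$\tfrac12y^\top\hat Ay-y^\top\hat b+\text{const}. \tag{5}$$

Here $\hat A$ is a positive definite Schur complement, and $\hat b$ is $b_{\mathcal A}$ plus an affine function of the other entries of $b$. The connected components of the graph of $\hat A$ are called the *clusters*. The degree of a cluster $C$ is $d(C)=d(\hat A_{CC})$, taken with the curves that carry its cells.

**LEMMA 2.1** *Almost every $b$ has a neighbourhood in which the cells containing the pairs $\bar{\boldsymbol x}_i$ do not change and $\bar x$ is analytic. For each cluster $C$, the subvector $\bar x_C$ is there a branch of the critical points for $\hat A_{CC}$ and $\hat b_C$. The subvector $\bar z$ is an affine function of $\bar y$ and $b$ with coefficients in $\mathbb K$.*

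*Proof* The right-hand sides that lead to a given product of cells form a semialgebraic set, whose boundary has measure zero. In its interior, $\bar x$ minimizes $f$ on that product. Hence $\bar z$ is the minimizer used in (5), and $\bar y$ is a stationary point of (5) on the arcs. The stationarity equations split according to the clusters. The affine map $b\mapsto\hat b_C$ is surjective, so $\hat b_C\notin\Delta$ for almost every $b$. Being continuous, $\bar x_C$ is then a local section of the covering. ■

Suppose that every $\Omega_i$ has a curved cell, and let $\boldsymbol n_i$ be the outer unit normal at a point $\boldsymbol x_i$ of this cell. Then $x$ solves (1) for

$$\boldsymbol b_i=(Ax)_i+\mu_i\boldsymbol n_i,\qquad\mu_i>0. \tag{6}$$

The map $(x,\mu)\mapsto b$ is continuous and injective. Its image is therefore a non-empty open set, on which $\hat A=A$.

## 3. Properties of the critical points

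Throughout this section, $m\ge2$ and $A$ is connected. We shall prove that $G(A)$ is the full symmetric group.

An irreducible curve in $S_i\times S_i$ is called *parallel* if $T_i(s_i)=T_i(\tilde s_i)$ at each of its points $(s_i,\tilde s_i)$. The diagonal is an example. Both coordinates, and hence the tangent direction, vary along a parallel curve. The following lemma will be used twice.

**LEMMA 3.1** *Let each $C_i$ be either $S_i\times S_i$ or a parallel curve, and let at least one $C_i$ be a curve. Suppose that*

$$\big(A(x(s)-x(\tilde s))\big)_i\in N_i(s_i)\quad\text{on }C_1\times\dots\times C_m \tag{7}$$

*whenever $C_i$ is a curve. Then every $C_i$ is the diagonal.*

*Proof* Put $\boldsymbol\delta_j=\boldsymbol x_j(s_j)-\boldsymbol x_j(\tilde s_j)$. We first show that the differences of the values of $\boldsymbol\delta_j$ on $C_j$ span $\mathbb C^2$, unless $C_j$ is the diagonal. For $C_j=S_j\times S_j$, this holds because $X_j$ is not a line.

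Along a parallel curve, the derivative of $\boldsymbol\delta_j$ lies in the varying line $T_j(s_j)$. Thus either the derivative takes two independent values, or $\boldsymbol\delta_j$ is a constant $\boldsymbol c$. If $\boldsymbol c\ne0$, then $X_j+\boldsymbol c=X_j$. The curve $X_j$ then contains infinitely many collinear points and is a line, which is excluded. If $\boldsymbol c=0$, then $C_j$ is the diagonal, as $\boldsymbol x_j$ is generically one-to-one.

Now let $C_i$ be a curve and suppose that $C_j$, $j\ne i$, is not the diagonal. Varying only the $j$th factor in (7), we see that the range of $A_{ij}$ lies in $N_i(s_i)$. This line varies along $C_i$, so $A_{ij}=0$.

Therefore, if $C_i$ is a curve, then $C_j$ is the diagonal for all neighbours $j$ of $i$. A diagonal is itself a parallel curve. As the graph is connected and has at least two vertices, every $C_j$ is the diagonal. ■

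**LEMMA 3.2** *The group $G(A)$ is transitive on ordered pairs of distinct sheets. For general $b$, two distinct critical points differ in every entry of $x$.*

*Proof* The orbits on such pairs correspond to those irreducible components $Y$ of

$$\{(s,\tilde s,b)\colon\ (s,b)\in\mathcal E,\ (\tilde s,b)\in\mathcal E\}$$

that dominate $\mathbb C^{2m}$ and are not contained in $\{s=\tilde s\}$. Such a component has dimension $2m$ and dominates $\mathcal E$ under both projections.

Let $\mathcal T$ be the set of indices for which $T_i(s_i)=T_i(\tilde s_i)$ on the whole of $Y$. The pair $\boldsymbol b_i$ lies on the two lines

$$(Ax(s))_i+N_i(s_i)\qquad\text{and}\qquad(Ax(\tilde s))_i+N_i(\tilde s_i).$$

At a general point of $Y$, these lines meet in one point if $i\notin\mathcal T$. If $i\in\mathcal T$, they coincide, which is condition (7). Hence the image of $Y$ in $S\times S$ has dimension at least $2m-|\mathcal T|$.

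This image lies in a product $C_1\times\dots\times C_m$, where $C_i$ is a parallel curve for $i\in\mathcal T$ and $C_i=S_i\times S_i$ otherwise. The product is irreducible of dimension $2m-|\mathcal T|$, so the image is dense in it. If $\mathcal T$ were non-empty, Lemma 3.1 would give $s=\tilde s$ on $Y$.

Thus $\mathcal T$ is empty, and $Y$ is the closure of the graph of the rational map $(s,\tilde s)\mapsto b$ obtained by intersecting the lines. There is at most one such component. The second assertion holds because $Y$ dominates $S\times S$ and no entry of $x$ is constant on $S$. ■

To obtain a transposition, we first find a point at which exactly two sheets meet.

**LEMMA 3.3** *There is $(s,b)\in\mathcal E$ with $s$ regular such that the kernel of (4) is spanned by a vector $\tau$ without zero entries, and the third derivative of $F_b$ in the direction $\tau$ is not zero.*

*Proof* Write $\boldsymbol x_j'''=\alpha_j\boldsymbol x_j'+\beta_j\boldsymbol x_j''$ and put $\boldsymbol a_j=3\boldsymbol x_j''-\beta_j\boldsymbol x_j'\ne0$. If $\tau$ lies in the kernel of (4), then $\tau_j\nu_j=-(B\tau)_j$. The third derivative in the direction $\tau$ is then

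$$3\sum_{i,j}\tau_i\tau_j^2\,\boldsymbol x_i'^\top A_{ij}\boldsymbol x_j''+\sum_j\tau_j^3\beta_j\nu_j=\sum_{i,j}\tau_i\tau_j^2\,\boldsymbol x_i'^\top A_{ij}\boldsymbol a_j. \tag{8}$$

Suppose that the cubic form on the right is zero for all $s$ in an open set. Its monomials are distinct, so all its coefficients vanish. Take $i\ne j$ with $A_{ij}\ne0$. Varying $s_i$ gives $A_{ij}\boldsymbol a_j=0$, so $\boldsymbol a_j$ is a multiple of a fixed vector $\boldsymbol a\ne0$. The coefficient of $\tau_j^3$ then gives $\boldsymbol x_j'^\top A_{jj}\boldsymbol a=0$ for all $s_j$, whence $A_{jj}\boldsymbol a=0$. This is impossible, as $A_{jj}$ is non-singular.

We can therefore fix a regular $s$ for which the form in (8) is non-zero and $B_{ij}\ne0$ whenever $A_{ij}\ne0$.

The polynomial $P(\nu)=\det(B+\operatorname{diag}(\nu))$ is irreducible. Indeed, it has degree one in each variable and leading term $\nu_1\cdots\nu_m$, so a factorization would split the variables into two groups. For $i$ and $j$ in different groups, the coefficient of $\prod_{k\ne i,j}\nu_k$, which is

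$$(\nu_i+B_{ii})(\nu_j+B_{jj})-B_{ij}^2,$$

would factor as well. This forces $B_{ij}=0$ for all such $i,j$, contrary to connectedness.

Consequently, none of the principal minors $\partial P/\partial\nu_i$ vanishes at a general zero of $P$. There the matrix (4) has corank one. Its adjugate is a multiple of $\tau\tau^\top$, so all entries of $\tau$ are non-zero. The direction of $\tau$ determines $\nu$ by $\nu_j=-(B\tau)_j/\tau_j$. As $\{P=0\}$ has dimension $m-1$, these directions are dense in the projective space $\mathbb P^{m-1}$. One of them makes (8) non-zero. ■

**LEMMA 3.4** *The group $G(A)$ contains a transposition.*

*Proof* Near the point of Lemma 3.3, the determinant of (4) defines a smooth hypersurface $\mathcal R\subset\mathcal E$. As $\partial P/\partial\nu_i\ne0$, the projection of $\mathcal R$ to $S$ is open. The derivative of the determinant along the kernel of $d\pi$ is a non-zero multiple of (8). Thus $\pi$ has a fold along $\mathcal R$: it maps $\mathcal R$ isomorphically onto a smooth piece $H$ of $\Delta$, and a small loop around $H$ exchanges the two sheets that meet at $\mathcal R$. We must show that the loop fixes all other sheets.

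Differentiating $\nabla F_b(s)=0$ and multiplying by $\tau^\top$ shows that the tangent hyperplane of $H$ is annihilated by the vector $v$ with

$$\boldsymbol v_i=\tau_i\boldsymbol x_i'\in T_i(s_i)\setminus\{0\},\qquad i=1,\dots,m. \tag{9}$$

Here $(s,b)$ is the point of $\mathcal R$ above $b\in H$.

Near a general point of $H$, choose coordinates $(h,w)$ on $\mathbb C^{2m}$ such that $\Delta=\{h=0\}$. Above $h\ne0$, the covering splits into cyclic pieces $h=u^e$. On each piece, the critical point $\tilde x$ is a meromorphic function of $(u,w)$ with at most a pole along $u=0$.

We first exclude poles. On every sheet, the critical value $\varphi(b)$ satisfies $\nabla\varphi=-\tilde x$, so the matrix $\partial\tilde x/\partial b$ is symmetric. Suppose that $\tilde x=c(w)h^{-\gamma}+\cdots$ with $\gamma>0$ and $c\not\equiv0$. The leading term of $\partial\tilde x/\partial b$ is

$$-\gamma h^{-\gamma-1}c\,(\nabla h)^\top.$$

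By symmetry, $c$ is a multiple of $\nabla h$, and hence of $v$. By (9), $T_i(s_i)$ is then one of the finitely many asymptotic directions of $X_i$. This is impossible, because $s$ covers an open subset of $S$ as $b$ varies in $H$.

Thus $\tilde x$ is bounded on every piece. As the maps $S_i\to X_i$ are finite, each piece extends holomorphically to $u=0$ with values in $\mathcal E$. Consider a piece with $e\ge2$, and let $(\tilde s,b)$ be its limit point above $b\in H$.

The map $\pi$ is not locally injective at $(\tilde s,b)$, so $d\pi$ is singular there. Its range contains the tangent hyperplane of $H$ and therefore equals it. By (3), the range also contains each line $N_i(\tilde s_i)$, placed in the $i$th pair. Hence $\boldsymbol v_i\in T_i(\tilde s_i)$, and (9) gives $T_i(\tilde s_i)=T_i(s_i)$ for every $i$.

As $b$ varies in $H$, the point $(s,\tilde s)$ therefore stays in a product of $m$ parallel curves. It covers a Zariski dense subset of this product, because $s$ covers an open set. Condition (7) holds, since $s$ and $\tilde s$ are critical for the same $b$. Lemma 3.1 yields $\tilde s=s$, so the piece under consideration is the fold itself. ■

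A doubly transitive group that contains one transposition contains all of them. Lemmas 3.2 and 3.4 thus prove the following theorem.

**THEOREM 3.5** *Let $m\ge2$, let $A$ be symmetric positive definite and connected, and let $X_1,\dots,X_m$ be irreducible plane curves other than lines. Then $G(A)=\operatorname{Sym}(d(A))$. Every entry of the critical point is an algebraic function of $b$ with degree $d(A)$ and with this Galois group.*

*Remark 1* Connectedness is essential. If $A$ is block diagonal, the critical points are products of those of its diagonal blocks, and the monodromy preserves this product structure.

## 4. Number of the critical points

**LEMMA 4.1** *Let the curves $X_i$ be the circles $\boldsymbol x_i^\top\boldsymbol x_i=g_i^2$. Then $d(A)\le4^m$, with equality for general $A$. If $m\ge2$ and $A$ is connected, then $d(A)\ge3\cdot2^{m-1}$.*

*Proof* The critical points solve the $2m$ quadratic equations

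$$\boldsymbol x_i^\top\boldsymbol x_i=g_i^2,\qquad\det(\boldsymbol x_i,\boldsymbol r_i)=0.$$

Bézout's theorem gives $d(A)\le4^m$.

If $m=1$ and $A$ is not a multiple of the identity, then $b=0$ has four non-degenerate critical points. A block diagonal matrix with such blocks has $4^m$ of them, and so do all nearby matrices. The set of complex symmetric matrices with this property is constructible and has interior points. It therefore contains the general matrix.

For the lower bound, let $J\subset\{1,\dots,m\}$ and put $\boldsymbol b_i=(R,0)^\top$ for $i\notin J$. Divide the determinant equations of these pairs by $R$. At $1/R=0$, each such pair has the two simple solutions $(\pm g_i,0)^\top$. The remaining equations describe the critical points for $A_{JJ}$ with a shifted right-hand side. For general $b_J$, all these solutions are non-degenerate and persist for large $R$. Hence

$$d(A)\ge2^{m-|J|}d(A_{JJ}). \tag{10}$$

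By (10), it suffices to prove $d(A)\ge6$ for $m=2$ and $A_{12}\ne0$. If $A_{11}$ or $A_{22}$ is not a multiple of the identity, (10) gives $d(A)\ge8$. Otherwise, the singular value decomposition of $A_{12}$ provides angular coordinates in which

$$F_0=\text{const}+p\cos(\theta_1-\theta_2)+q\cos(\theta_1+\theta_2),\qquad p>0,\quad q\ge0.$$

If $q>0$, this function has eight non-degenerate critical points. If $q=0$, choose $b$ so that

$$F_b=\text{const}+p\,[\cos(\theta_1-\theta_2)+\cos\theta_1+\cos\theta_2].$$

The points $(0,0)$, $(0,\pi)$, $(\pi,0)$, $(\pi,\pi)$ and $\pm(2\pi/3,-2\pi/3)$ are then critical. Their Hessian determinants are $p^2$ times $3,-1,-1,-1,3/4,3/4$, so all six are non-degenerate. ■

**LEMMA 4.2** *For arbitrary irreducible curves other than lines, $d(A)\ge2^m$ for general $A$.*

*Proof* As in the preceding proof, it suffices to find two non-degenerate critical points for one curve $X$ and $A=I$. By (4), the normal at a general point $p\in X$ contains exactly one $b=c(p)$ for which $p$ is degenerate.

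If all general normals pass through $c(p)$, then $(\boldsymbol x-c(p))^\top(\boldsymbol x-c(p))$ is constant on $X$. The curve is a circle, and a general $b$ has two non-degenerate critical points. Otherwise, the normals at two general points $p,\tilde p$ meet at a point $b$ different from $c(p)$ and $c(\tilde p)$. ■

## 5. Finite termination

The next lemma passes from algebraic functions to individual runs of an algorithm.

**LEMMA 5.1** *Let $\psi$ be analytic on an open ball in $\mathbb R^n$ and algebraic over $\mathbb C(b)$. Suppose that a subgroup of its Galois group maps onto $\operatorname{Sym}(d)$, where $d\ge5$ and $d>D$. Then $\psi(b)\notin\mathbb K_D(b)$ for almost every $b$ in the ball.*

*Proof* Every element of $\mathbb K_D(b)$ is a rational expression over $\mathbb K$ in $b$ and finitely many numbers $y_1,\dots,y_l$. Here $y_k$ is an exponential, a logarithm or a root of a monic polynomial of degree at most $D$. Its argument or coefficients are rational expressions in $b,y_1,\dots,y_{k-1}$. There are only countably many such schemes, so it suffices to treat one.

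Outside a null set of $b$, every sequence of values allowed by the scheme is the value at $b$ of a tuple of complex-valued analytic functions. These functions satisfy the scheme identically on a ball around $b$, and countably many tuples suffice. This follows by induction on $k$ from three facts:

- an analytic function on a ball vanishes either identically or on a null set;
- a non-vanishing analytic function has locally countably many analytic logarithms;
- the roots of a monic polynomial with analytic coefficients are locally analytic where the number of distinct roots is maximal, which is almost everywhere.

Suppose that the scheme produces $\psi(b)$ on a set that is not null. Then one of these tuples produces $\psi$ identically on a ball. We obtain fields of meromorphic functions

$$\mathbb C(b)=L_0\subset L_1\subset\dots\subset L_l,\qquad L_k=L_{k-1}(y_k),\qquad\psi\in L_l.$$

Each of them is closed under the partial derivatives $\partial$.

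Let $y_k$ be algebraic of degree $j$ over $L_{k-1}$. If $y_k=e^u$, its norm $N$ satisfies $\partial N/N=j\,\partial u$. Thus $y_k^j/N$ is constant, and the extension is cyclic. If $y_k=\log u$, then $y_k-\operatorname{tr}(y_k)/j$ is constant, and the extension is trivial. Every step is therefore purely transcendental, cyclic, or of degree at most $D$.

Let $M_k$ consist of the elements of $L_k$ that are algebraic over $\mathbb C(b)$. A transcendental step gives $M_k=M_{k-1}$. In a cyclic step, the automorphisms of $L_k/L_{k-1}$ act on $M_k$ with fixed field $M_{k-1}$, so $M_k/M_{k-1}$ is cyclic. In the remaining case, the minimal polynomial over $L_{k-1}$ of any element of $M_k$ has its coefficients in $M_{k-1}$. Hence $[M_k:M_{k-1}]\le D$.

Adjoining conjugates step by step, we embed $M_l\ni\psi$ in a finite Galois extension of $\mathbb C(b)$. Its group has a subnormal series whose factors are cyclic or contained in $\operatorname{Sym}(D)$. By assumption, the simple group $\operatorname{Alt}(d)$ is a quotient of a subgroup of this group. It is then a quotient of a subgroup of one of the factors. This is impossible, since it is not abelian and $d!/2>D!$. ■

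**THEOREM 5.2** *Let the sets $\Omega_i$ be as in section 2 and let $A$ be symmetric positive definite. The following holds for almost every $b$.*

(i) *If a cluster $C$ has at least two indices and $d(C)>\max\{D,4\}$, then neither $f(\bar x)$ nor any entry of $\bar x_C$ belongs to $\mathbb K_D(b)$.*

(ii) *If $d(C)\le\max\{D,4\}$ for all clusters, then $\bar x$ is $D$-computable.*

*Proof* We work in a neighbourhood given by Lemma 2.1; countably many of them cover almost all $b$.

(i) By Theorem 3.5, each entry of $\bar x_C$ has the group $\operatorname{Sym}(d(C))$ over $\mathbb C(\hat b_C)$. The group over $\mathbb C(b)$ is the same, because this extension is purely transcendental. Lemma 5.1 applies.

The optimal value $\varphi(b)=f(\bar x)$ is algebraic, and $\bar x=-\nabla\varphi$ has its entries in $\mathbb C(b,\varphi)$. The Galois group of $\varphi$ therefore maps onto $\operatorname{Sym}(d(C))$, and Lemma 5.1 applies again.

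(ii) All conjugates of $\bar x_C$ over $\mathbb K(b)$ are critical points for $\hat A_{CC}$ and $\hat b_C$. Each entry thus has degree at most $d(C)$ over $\mathbb K(b)$. Equations of degree at most four are solvable by radicals. The remaining entries are obtained from Lemma 2.1. ■

For discs, a cluster with one index has degree at most four, and every larger cluster has degree at least six. Theorem 5.2 and Lemma 4.1 give the main result.

**THEOREM 5.3** *Let $A$ be any symmetric positive definite matrix and let $\Omega$ be given by (2). A cluster $C$ with $k\ge2$ indices satisfies*

$$3\cdot2^{k-1}\le d(C)\le4^k.$$

*For almost every $b$, the solution to (1) is $D$-computable if and only if $D\ge d(C)$ for every such cluster.*

In particular, for almost every $b$, radicals and elementary functions suffice exactly when no two active discs are coupled in $\hat A$. Exact solvers for smaller problems do not remove the obstruction either.

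**COROLLARY 5.4** *Let $\Omega$ be given by (2), $m\ge2$, and let $A$ be connected. Consider an algorithm that uses arithmetic, radicals, elementary functions and an exact solver for all problems (1), (2) with at most $m/2$ discs. For almost every $b$ at which all $m$ constraints are active, it does not reach $\bar x$ in finitely many steps. For general $A$, the same holds with $m-1$ in place of $m/2$.*

*Proof* At the solution of any problem with $k$ discs, the multipliers are non-negative. The matrix (4) of its condensed problem (5) is therefore positive definite. Thus the active part of the solution is a non-degenerate critical point, and so are its conjugates over the field generated by the data. By Lemma 4.1, the entries have degree at most $4^k$ over this field. The solver is therefore covered by $D=4^k$.

We have $4^k<3\cdot2^{m-1}$ for $k\le m/2$, and $d(A)=4^m$ for general $A$. Theorem 5.3 completes the proof. ■

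The obstruction also occurs for rational data.

**COROLLARY 5.5** *Let $\Omega$ be given by (2), $m\ge2$, let $A$ and the radii be rational, and let $A$ be connected. In the open set (6), there is a dense set of rational $b$ for which the first entry of $\bar x$ has degree $d(A)\ge3\cdot2^{m-1}$ and Galois group $\operatorname{Sym}(d(A))$ over $\mathbb Q$.*

*Proof* The variety (3) is defined over $\mathbb Q$. By Theorem 3.5, the minimal polynomial of the first entry has coefficients in $\mathbb Q(b)$, degree $d(A)$ and the full symmetric group. By Hilbert's irreducibility theorem, the rational specializations that preserve the Galois group are dense in $\mathbb R^{2m}$ [17, chapter 3]. ■

Finally, we show that finite termination singles out the polygons.

**COROLLARY 5.6** *Let $K\subset\mathbb R^2$ be a non-empty closed convex semialgebraic set and let $\Omega=K^m$. If $K$ is a polygon, then $\bar x$ is always obtainable by arithmetic operations. Otherwise, for $m\ge3$ and general positive definite $A$, there is a non-empty open set of right-hand sides on which $\bar x$ is almost nowhere $D$-computable with $D<2^m$.*

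*Proof* For a polygon, $\bar x$ minimizes $f$ on the affine hull of a product of flat cells and solves a linear system. Otherwise, $K$ has a curved cell. On the set (6), a general $A$ has a single cluster, whose degree is at least $2^m$ by Lemma 4.2. Theorem 5.2(i) applies. ■

## 6. Examples

The first example shows that the lower bound on the degree is attained for two discs. The second carries the result over to Coulomb friction.

*Example 6.1* Let $m=2$, $g_1=g_2=1$ and

$$A=\begin{pmatrix}aI&I\\I&aI\end{pmatrix},\qquad a>1.$$

The critical points satisfy $p\boldsymbol x_1+\boldsymbol x_2=\boldsymbol b_1$ and $\boldsymbol x_1+q\boldsymbol x_2=\boldsymbol b_2$ with scalars $p,q$. Put

$$t=pq-1,\qquad\alpha=\boldsymbol b_1^\top\boldsymbol b_1,\qquad\beta=\boldsymbol b_2^\top\boldsymbol b_2,\qquad\gamma=\boldsymbol b_1^\top\boldsymbol b_2.$$

For general $b$, both $p$ and $t$ are non-zero, and the two circle equations become

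$$t^2=\beta p^2-2\gamma p+\alpha,\qquad t\,(p^2-1-\alpha)=2(\alpha-\gamma p).$$

Thus $p$ determines the critical point and solves

$$(\beta p^2-2\gamma p+\alpha)(p^2-1-\alpha)^2=4(\alpha-\gamma p)^2.$$

Together with Lemma 4.1, this gives $d(A)=6$. By Theorem 3.5, the sextic has the group $\operatorname{Sym}(6)$. The Hessian is isotropic, and its condition number $(a+1)/(a-1)$ can be arbitrarily close to one.

*Example 6.2* Let $Q\in\mathbb R^{3m\times3m}$ be symmetric positive definite, with blocks $Q_{nn},Q_{nt},Q_{tt}$ corresponding to the normal and tangential forces $\lambda=(\lambda_n,\lambda_t)$. The vector $\lambda$ solves the discrete contact problem with Coulomb coefficient $\mathfrak F$ and load $h$ if it minimizes $\frac12\xi^\top Q\xi-\xi^\top h$ subject to

$$\xi_n\ge0,\qquad\|\boldsymbol\xi_{t,i}\|\le\mathfrak F\lambda_{n,i},\quad i=1,\dots,m.$$

For small $\mathfrak F$, the solution is known to be unique [2,18].

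**THEOREM 6.3** *Let $m\ge2$, let $A=Q_{tt}-Q_{nt}^\top Q_{nn}^{-1}Q_{nt}$ be connected, and let $D<3\cdot2^{m-1}$. For every sufficiently small $\mathfrak F>0$, there is a non-empty open set of loads $h$ on which the problem has a solution that is almost nowhere $D$-computable. Here $\mathbb K$ contains $\mathfrak F$ and the entries of $Q$.*

*Proof* Introduce coordinates $(g,b)$ for the load by $h_n=Q_{nn}g$ and $h_t=Q_{nt}^\top g+\mathfrak Fb$. Put $M=Q_{nn}^{-1}Q_{nt}$ and

$$\lambda_t=\mathfrak Fx,\qquad\lambda_n=g-\mathfrak FMx.$$

The normal part of $Q\lambda-h$ is then zero, and its tangential part is $\mathfrak F(Ax-b)$. Hence $\lambda$ solves the contact problem whenever $\lambda_n>0$ and

$$(Ax-b)_i+\mu_i\boldsymbol x_i=0,\qquad\boldsymbol x_i^\top\boldsymbol x_i=\big(g_i-\mathfrak F(Mx)_i\big)^2 \tag{11}$$

holds with $\mu_i>0$ for all $i$.

For $\mathfrak F=0$ and $g=(1,\dots,1)^\top$, system (11) describes the critical points on unit circles. Choose a general $b^0$ in the set (6). There are $d=d(A)>D$ non-degenerate solutions with distinct first entries, and one of them is real with $\mu>0$. By Theorem 3.5, finitely many loops based at $b^0$ and avoiding $\Delta$ generate all their permutations.

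For small $\mathfrak F$, the implicit function theorem continues these $d$ solutions along the same compact loops, with the same permutations. The distinguished solution remains real with $\mu>0$ and $\lambda_n>0$ for all nearby real $(g,b)$. Its first entry is an algebraic function of $(g,b)$.

After a small perturbation, the base point and the loops avoid the singularities of all conjugates of this function. The loops then generate a subgroup of its Galois group that maps onto $\operatorname{Sym}(d)$. As $d\ge6$, Lemma 5.1 completes the proof. ■

## 7. Conclusions and comments

The loss of finite termination observed in [1] is a property of the problem. For every Hessian and almost every right-hand side, the clusters of coupled active discs determine exactly which polynomial equations a finite algorithm must solve. Their degree grows exponentially with the size of the cluster, regardless of sparsity, isotropy or conditioning. Among semialgebraic plane constraints, only the polygonal approximations used in [2] avoid this for all Hessians.

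The results concern exact termination. They give no lower bound on the cost of an approximate solution, and so they are consistent with the efficiency reported in [1]. The proof of Lemma 3.2 uses the fact that two general normals of a plane curve meet. The corresponding classification for constraints on three or more unknowns is not treated here.
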